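\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,vmargin={2.5cm,2.5cm},hmargin={2cm,2cm}]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf A short proof of the $1/n$ expansion of the moments of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enriquez and Ménard identified the $1/n$ correction to the expected spectral moments of a Wigner matrix with the moments of an explicit signed measure. We give a short self-contained proof of their theorem, for real symmetric matrices and for Hermitian matrices whose off-diagonal entries have centered squares. The entries are independent and centered, with prescribed variances and off-diagonal fourth moment, and their moments of each order are uniformly bounded. In the expected trace of a Chebyshev polynomial of degree at least three, every closed walk that visits some vertex only once has weight exactly zero. As a result, the proof needs no enumeration of trees, no generating series and no Stieltjes transform.
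\end{abstract}

\noindent{\bf MSC 2020 Classification:} 60B20.\\
\noindent{\bf Keywords:} Random matrices; moments method; Chebyshev polynomials.

\section{Introduction and main result}

Let $(W_{i,j})_{i \geq j \geq 1}$ be independent centered random variables, real when $i=j$, and put $W_{j,i} = \overline{W_{i,j}}$. We assume that there are constants $\sigma>0$, $s$ and $\alpha$ such that
\[
\E[W_{i,i}^2] = s^2, \qquad \E[|W_{i,j}|^2] = \sigma^2, \qquad \E[|W_{i,j}|^4] = \alpha \qquad (i \neq j),
\]
and that
\begin{equation}
\label{eq:bound}
\sup_{i,j} \E[|W_{i,j}|^q] < \infty \quad \text{for every } q \geq 1.
\end{equation}
A parameter $r$ distinguishes the two symmetry classes:
\begin{itemize}
\item {\bf Real case} ($r=1$): all the $W_{i,j}$ are real.
\item {\bf Complex case} ($r=0$): $\E[W_{i,j}^2]=0$ whenever $i \neq j$.
\end{itemize}
Thus $\E[W_{i,j}^2] = r\sigma^2$ for $i \neq j$ in both cases. The Wigner matrix of size $n$ and the moments of its expected spectral measure are
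\[
X^{(n)} = \frac{1}{\sigma\sqrt n}\,(W_{i,j})_{1 \leq i,j \leq n},
\qquad
m_k(n) = \frac1n\, \E\big[\Tr\, (X^{(n)})^k\big].
\]
We write $\mathrm{sc}$ for the semi-circle law and $\omega$ for the arcsine law:
\[
d\mathrm{sc}(x) = \frac{\sqrt{4-x^2}}{2\pi}\, \ind{|x|<2}\,dx,
\qquad
d\omega(x) = \frac{\ind{|x|<2}\,dx}{\pi\sqrt{4-x^2}}.
\]
The aim of this note is to give a short proof of the following result.

\begin{theorem}[Enriquez and Ménard \cite{EM}]
Under the above assumptions, for each fixed $k \geq 0$ and $n \to \infty$,
\[
m_k(n) = \int x^k\, d\mathrm{sc}(x) + \frac1n \int x^k\, d\nu(x) + o\left(\frac1n\right),
\]
where the signed measure
\begin{align*}
\nu = {}& \frac r2 \left( \frac{\delta_2+\delta_{-2}}{2} - \omega \right)\\
& + \frac12 \left( \Big(\frac{\alpha}{\sigma^4} - 2 - r\Big) x^4
+ \Big(\frac{s^2}{\sigma^2} - 4\frac{\alpha}{\sigma^4} + 7 + 3r\Big) x^2
+ 2\Big(\frac{\alpha}{\sigma^4} - \frac{s^2}{\sigma^2} - 1\Big) \right) \omega
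\end{align*}
has total mass $0$. More precisely, the error is $O(n^{-2})$ for even $k$ and $O(n^{-3/2})$ for odd $k$.
\end{theorem}

\begin{remark}
The entries need not be identically distributed, nor have symmetric laws. The uniformity in \eqref{eq:bound} is implicit in \cite{EM}. The proof there uses that $\E[W_{i_1,i_2} \cdots W_{i_k,i_1}]$ is invariant under relabeling of the indices, which for the words $ijij\ldots$ and $ii\ldots$ implies \eqref{eq:bound}. Some uniformity is needed: if $W_{i,i}$ takes each of the values $\pm i^2$ with probability $1/(2i^4)$ and is $0$ otherwise, then $s^2=1$ but $m_4(n) \geq \frac1n \E[(X^{(n)}_{n,n})^4] = n/\sigma^4$. Also, the normalization $\sigma^2\sqrt n$ in \cite{EM} is a misprint for $\sigma \sqrt n$, as noted in \cite{GM}.
\end{remark}

\bigskip

Let us place the argument among earlier ones. The proof in \cite{EM} expands the trace of $x^k$. Five families of closed walks contribute at order $1/n$, each decorated with arbitrary trees. They are counted by convolutions of Catalan numbers, the counts are summed with generating series, and $\nu$ is recognized from its Stieltjes transform. Gurrola-Viramontes and Mingo \cite{GM} extend the result to several matrices and their transposes. They also expand monomials, and organize the walks with non-crossing partitions of the disc and of the annulus. On the analytic side, resolvent estimates give the correction to the expected Stieltjes transform in the work of Khorunzhy, Khoruzhenko and Pastur \cite{KKP}, and the limiting mean in the central limit theorem of Bai and Yao \cite{BY}.

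It is known that $\nu$ has a simple expression in terms of Chebyshev polynomials \cite{BY,GM}, and that these polynomials diagonalize the fluctuations of traces, see Johansson \cite{J} and Schenker and Schulz-Baldes \cite{SSB}. The closest work to ours is that of Sodin \cite{S} and Feldheim and Sodin \cite{FS}, from which we take the idea of removing the trees by testing against orthogonal polynomials. For matrices with zero diagonal and other entries of modulus one, suitable polynomials are exact sums over non-backtracking walks. Kargin \cite{K} uses the version of this fact for Chebyshev polynomials of the first kind. For general entries, the three-term recurrence behind these identities acquires correction terms, which involve the diagonal and the centered variables $|W_{i,j}|^2-\sigma^2$. See \cite{FS} and Erd\H{o}s and Knowles \cite{EK}, where the degree grows with $n$.

\bigskip

Our simplification is to bypass this recurrence. In the next section, one inclusion--exclusion formula expands the trace of a Chebyshev polynomial for arbitrary entries, diagonal included. Pairing its terms shows that a contributing walk visits each of its vertices at least twice. In the limit only the words $a_1 \ldots a_p\, a_1 \ldots a_p$ remain, and the theorem, including the semi-circle term, is read off from their weights.

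\section{Proof of the theorem}

Dividing the entries by $\sigma$, we may assume that $\sigma=1$. Write $W = (W_{i,j})_{1 \leq i,j \leq n}$ and $X = W/\sqrt n$. The Chebyshev polynomials are defined by $T_k(z+z^{-1}) = z^k+z^{-k}$, so that
\[
T_0 = 2, \qquad T_1 = x, \qquad T_2 = x^2-2, \qquad T_4 = x^4-4x^2+2.
\]
We will prove that
\begin{equation}
\label{eq:traces}
\E[\Tr T_k(X)] =
\begin{cases}
2n & \text{if } k=0,\\
-n+s^2-1 & \text{if } k=2,\\
\alpha-2+O(n^{-1}) & \text{if } k=4,\\
r+O(n^{-1}) & \text{if $k \geq 6$ is even},\\
O(n^{-1/2}) & \text{if $k$ is odd},
\end{cases}
\end{equation}
and then check that this is the theorem written in the basis $(T_k)$. The cases $k \leq 2$ follow from $\E[\Tr X]=0$ and $\E[\Tr X^2] = n-1+s^2$, so we fix $k \geq 3$.

\subsection{Expansion over closed walks}

Call a subset of $\Z/k\Z$ \emph{sparse} if it has no two consecutive elements. We use the classical expression of $T_k$ as the matching polynomial of a cycle:
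\begin{equation}
\label{eq:matching}
T_k(x) = \sum_{S \text{ sparse}} (-1)^{|S|}\, x^{k-2|S|}.
\end{equation}
To see it, note that for $x=z+z^{-1}$ the matrix $A = \left(\begin{smallmatrix} x & -1 \\ 1 & 0 \end{smallmatrix}\right)$ has eigenvalues $z$ and $z^{-1}$. Hence $T_k(x) = \Tr A^k = \sum A_{a_1,a_2} \cdots A_{a_k,a_1}$. Indexing the terms by $S=\{t : a_t=2\}$ gives \eqref{eq:matching}, since $A_{2,2}=0$ and $A_{1,2}A_{2,1}=-1$.

A \emph{word} is a sequence $w = (i_t)_{t \in \Z/k\Z}$ of letters in $\{1,\ldots,n\}$. We view it as a closed walk of $k$ steps, in which the step from time $t$ to time $t+1$ uses the edge $\{i_t,i_{t+1}\}$, possibly a loop. A time $t$ is a \emph{U-turn} if $i_{t-1}=i_{t+1}$, that is, if the two steps adjacent to $t$ use the same edge. Let $U(w)$ be the set of U-turns of $w$. For a sparse set $S$, let
\[
W_{w,S} = \prod_{t \,:\, t \notin S,\ t+1 \notin S} W_{i_t,i_{t+1}}
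\]
be the product of the entries along $w$, omitting the steps adjacent to the times in $S$. Then
\[
\sum_{w \,:\, S \subset U(w)} W_{w,S} = \sum_w W_{w,S} \prod_{t \in S} \ind{i_{t-1}=i_{t+1}} = n^{|S|} \Tr W^{k-2|S|} = n^{k/2} \Tr X^{k-2|S|}.
\]
Indeed, the letters $i_t$ with $t \in S$ do not appear in the terms of the second sum, which gives the factor $n^{|S|}$. Summing over the other letters gives the trace of a product of $k-2|S|$ copies of $W$ and $|S|$ identity matrices. Combining this with \eqref{eq:matching}, we get
\begin{equation}
\label{eq:expansion}
\E[\Tr T_k(X)] = n^{-k/2} \sum_w \varphi(w),
\qquad \text{where} \quad
\varphi(w) = \sum_{\substack{S \subset U(w) \\ S \text{ sparse}}} (-1)^{|S|}\, \E[W_{w,S}].
\end{equation}

\subsection{Every vertex is visited at least twice}

The weight $\varphi(w)$ vanishes in each of the following situations:
\begin{itemize}
\item[(a)] some edge is used by exactly one step;
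\item[(b)] some edge, not a loop, is used by the two steps adjacent to a U-turn $t$ and by no other step.
\end{itemize}
In case (a), that step is not adjacent to any U-turn, so it is never omitted. Each product $W_{w,S}$ in $\varphi(w)$ thus has a centered factor which is independent of its other factors.

In case (b), neither $t-1$ nor $t+1$ is a U-turn, for otherwise a third step would use the edge (recall that $k \geq 3$). The sparse subsets of $U(w)$ therefore come in pairs $S$, $S \cup \{t\}$ with $t \notin S$. For such a pair,
\[
W_{w,S} = |W_{i_t,i_{t+1}}|^2 \; W_{w,S \cup \{t\}}.
\]
The two factors on the right are independent and the first has mean $1$, so the two terms of the pair cancel in $\varphi(w)$.

\bigskip

Suppose now that some letter occurs exactly once in $w$. Only two steps touch this vertex, and neither is a loop. If they use different edges then (a) holds, and if they use the same edge then (b) holds. Hence \emph{if $\varphi(w) \neq 0$, every letter of $w$ occurs at least twice}, and $w$ has at most $k/2$ distinct letters.

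There are at most $v^k n^v$ words with $v$ distinct letters, and $\varphi(w)$ is bounded uniformly in $w$ and $n$ by \eqref{eq:bound}. For odd $k$ we have $v \leq (k-1)/2$, so \eqref{eq:expansion} is $O(n^{-1/2})$, as claimed. For $k=2p$, the words with fewer than $p$ distinct letters contribute $O(n^{-1})$ to \eqref{eq:expansion}.

\subsection{The remaining walks}

Let $k=2p \geq 4$, and let $w$ be a word with $\varphi(w) \neq 0$ and with $p$ distinct letters, each of which then occurs exactly twice. The edges used by $w$ form a connected graph on $p \geq 2$ vertices.

Each vertex carries four ends of steps: two arrivals and two departures. By (a), every edge at this vertex takes at least two of them. A loop would take all four and isolate the vertex, so there are no loops. Thus each vertex lies either on a single edge used four times, or on two edges used twice each. An edge used four times exhausts both its endpoints, so it is the whole graph and $p=2$. If there is no such edge, the graph is a cycle of length $p \geq 3$ whose edges are all used twice. By (b) the walk then has no U-turn, so it goes twice around the cycle. In both cases,
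\[
w = a_1 \ldots a_p\, a_1 \ldots a_p \qquad \text{with $a_1,\ldots,a_p$ distinct.}
\]
There are $n(n-1)\cdots(n-p+1) = n^p + O(n^{p-1})$ words of this form, and their weights are as follows.
\begin{itemize}
\item If $p=2$, all four times are U-turns. The sparse sets are the empty set, four singletons and two pairs, so $\varphi(w) = \alpha-4+2 = \alpha-2$.
\item If $p \geq 3$, there is no U-turn, so $\varphi(w) = \E[W_{a_1,a_2}^2] \cdots \E[W_{a_p,a_1}^2] = r^p = r$.
\end{itemize}
Substituting in \eqref{eq:expansion} completes the proof of \eqref{eq:traces}.

\subsection{Identification of the measure}

By the expressions of $T_2$ and $T_4$, the two measures in the theorem are
\[
\mathrm{sc} = \Big(1-\frac{T_2}{2}\Big)\,\omega,
\qquad
\nu = \frac r4 (\delta_2+\delta_{-2}) + \frac12 \Big( -r + (s^2-1-r)\,T_2 + (\alpha-2-r)\,T_4 \Big)\,\omega.
\]
The measure $\omega$ is the law of $2\cos\theta$ for $\theta$ uniform on $[0,\pi]$, and $T_k(2\cos\theta) = 2\cos k\theta$. For $k \geq 0$ and $l \geq 1$, we thus have $\int T_k\, d\omega = 2 \cdot \ind{k=0}$, $\int T_k T_l\, d\omega = 2 \cdot \ind{k=l}$ and $T_k(\pm 2) = 2(\pm 1)^k$. It follows that
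\begin{align*}
\int T_k\, d\mathrm{sc} &= 2 \cdot \ind{k=0} - \ind{k=2},\\
\int T_k\, d\nu &= r\, \ind{k \geq 2 \text{ even}} + (s^2-1-r)\, \ind{k=2} + (\alpha-2-r)\, \ind{k=4}.
\end{align*}
Taking $k=0$ shows that $\nu$ has total mass $0$. Comparing with \eqref{eq:traces}, we obtain for all $k \geq 0$
\[
\frac1n\, \E[\Tr T_k(X)] = \int T_k\, d\mathrm{sc} + \frac1n \int T_k\, d\nu +
\begin{cases}
O(n^{-2}) & \text{if $k$ is even},\\
O(n^{-3/2}) & \text{if $k$ is odd}.
\end{cases}
\]
Since $x^k$ is a linear combination of the $T_j$ with $j \leq k$ and $j \equiv k \pmod 2$, the theorem follows. \qed

\end{document}
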